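# Private Continual Release of Predictable Data Streams: Robustness Implies Privacy for Running Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continual release of the running sum of $n$ real-valued readings under event-level $(\epsilon,\delta)$-differential privacy, given arbitrary prior knowledge of the stream. The knowledge is any set of streams on which accuracy is required. Privacy must hold on all streams. Let $n^{-1/24}\le\epsilon\le 1/2$, and let $\delta$ and the failure probability be inverse polynomial in $n$ and at most $1/n$. For every set and every time lag, we compare the optimal private error with the optimal error of a non-private estimator that withstands corrupted readings. The private error is at least the robust error for $c\log n/\epsilon$ corruptions, and at most $O(\log^2 n/\epsilon)$ times the robust error for $C\log n/\epsilon$ corruptions, for constants $c,C>0$. For readings of unrestricted precision, this factor is optimal. Our mechanism truncates each reading to a window whose position stays secret, and we show that a window announced in advance may have to be polynomially wider. As an application, a polynomial trend of fixed degree and a fixed number of sinusoids with unknown periods, all of unbounded size, cost only a constant factor over bounded noise alone, after a lag of $O(\log n/\epsilon)$. The general mechanism need not be efficient. We also give an efficient version that works with black-box forecasters.

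## I. Introduction

Energy suppliers, transport operators and retailers publish running totals of sensitive readings. The readings are often large, but they are seldom surprising. Electricity demand follows daily and seasonal cycles, and spending drifts slowly with prices. A publisher may be able to guess each reading closely without being able to bound it in advance. It is natural to hope that this knowledge can be turned into more accurate statistics at no risk to privacy.

Under differential privacy [2], the standard tool is the binary tree (BT) algorithm [3], [4]. For $n$ readings in $[0,B]$, its maximum error is $O(B\log^2 n/\epsilon)$. This was recently shown to be optimal in the worst case, for $\delta\le 1/n$ and $\epsilon$ not too small [5], [6]. Any substantial gain must therefore come from knowledge about the data.

Perrier, Asghar and Kaafar [1] proposed to use such knowledge for utility only, while retaining privacy for every stream. They assume a light-tailed distribution, spend an initial *time lag* on privately releasing a threshold $\tau\ll B$, and then truncate readings to $[0,\tau]$. Later work refined the choice of the threshold [7], [8]. In these mechanisms the noise is still proportional to the magnitude of the readings. This leaves the underlying question open: *given any prior knowledge at all, and any time lag, what quantity can take the place of $B$?*

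The natural candidate is the error with which a reading can be predicted from the others. There are two obstacles to using it. If the predictions are published, then $n$ further statistics must be paid for. If they are hidden, then one changed reading can move every later prediction, and with it every later truncation.

We show that the second obstacle can always be overcome, and that the first sometimes cannot. The quantity that replaces $B$ is the *effective threshold*: the largest uncertainty about a reading when about $\log n/\epsilon$ of the available readings may be wrong. In the parameter range stated in the abstract, our results are as follows.

- **A characterization (Theorem 1).** For every set of streams and every time lag, the optimal private error lies between a constant times the effective threshold and $O(\log^2 n/\epsilon)$ times it. The numbers of wrong readings in the two bounds differ by a constant factor. The same holds with the optimal robust error in place of the threshold, and there is a version for arbitrary random streams. No independence, tail condition or bound $B$ is assumed.
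- **The factor is optimal (Theorem 2).** There is a set of streams whose sums can be estimated within $3/2$ despite $\Omega(n^{1/12})$ corruptions, but whose private error is $\Omega(\log^2n/\epsilon)$. The known counting lower bounds exhibit a gap of only $\log n$ here, since $r$ corruptions already force robust error $r$ on binary streams.
- **The window must be secret (Theorem 3).** On the same set, the effective threshold is at most $2$, yet every private predictor of the next reading has error $\Omega(n^{1/12})$. This set uses readings of high precision.
- **Consequences (Section VII).** We find the optimal order of both the error and the time lag for bounded noise added to trend and seasonality of fixed order. We bound the optimal error of any known nondegenerate Gaussian stream by its prediction error with missing values. We also give an efficient mechanism that can use arbitrary forecasters.

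## II. Background

### A. Problem Statement

A stream is a vector $x\in\mathbb R^n$, where $n\ge2$. The sum query is $c(x,t)=\sum_{i\le t}x_i$.

A *schedule* is a nondecreasing map $\ell:[n]\to[n]$ with $\ell(t)\ge t$. The $t$th output of any mechanism or estimator must be computed from $x_1,\dots,x_{\ell(t)}$ and its coins. Immediate release is $\ell(t)=t$, a time lag $m$ as in [1] is $\ell(t)=\max\{t,m\}$, and offline release is $\ell(t)=n$. We fix an arbitrary schedule throughout.

Let $d$ denote Hamming distance, and let
$$d_t(x,y)=|\{i\le\ell(t):x_i\ne y_i\}|.$$
A *model* is any nonempty set $K\subseteq\mathbb R^n$.

### B. Privacy Definitions

**Definition 1 (Differential Privacy).** Two laws $P,P'$ are $(\epsilon,\delta)$-*close* if $P(S)\le e^\epsilon P'(S)+\delta$ for every event $S$, and likewise with $P,P'$ exchanged. A mechanism is $(\epsilon,\delta)$-*private* if the laws of its entire output on $x$ and $x'$ are $(\epsilon,\delta)$-close for all $x,x'\in\mathbb R^n$ with $d(x,x')\le1$.

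**Definition 2 (Utility).** A mechanism $\hat c$ is $(\alpha,\beta)$-*useful on $K$* if, for every $y\in K$,
$$\Pr\Big[\max_t|\hat c(y,t)-c(y,t)|\le\alpha\Big]\ge1-\beta .$$
A refusal $\bot$ counts as infinite error. We write $\mathsf{Priv}(K)$ for the infimum of such $\alpha$ over all $(\epsilon,\delta)$-private mechanisms.

We use two standard facts; see [9], where the second is Theorem 3.23.

**Fact 1.** (a) The outputs of an $(\epsilon,\delta)$-private mechanism on streams at distance at most $r$ are $\big(r\epsilon,\ \delta\frac{e^{r\epsilon}-1}{e^\epsilon-1}\big)$-close.

(b) Let $\Phi_1,\dots,\Phi_n$ each change by at most $1$ when one reading changes, and let $\theta$ be a constant. Draw $\rho\sim\mathrm{Lap}(4/\epsilon)$ and $\nu_t\sim\mathrm{Lap}(8/\epsilon)$ independently. Reporting the first $t$, if any, with $\Phi_t(x)+\nu_t\ge\theta+\rho$ is $(\epsilon/2,0)$-private.

### C. Statistical Definitions

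**Definition 3 (Robust Error).** $\mathsf{Rob}_r(K)$ is the infimum of the $\alpha$ for which some deterministic estimator has the following property. Whenever $y\in K$ and $d(x,y)\le r$, its $t$th output on $x$ is within $\alpha$ of $c(y,t)$ for every $t$.

**Definition 4 (Effective Threshold).** Taking suprema over all $t$ and all $y,y'\in K$ with $d_t(y,y')\le r$, let
$$\tau_r(K)=\sup|y_t-y'_t|,\qquad \omega_r(K)=\sup|c(y,t)-c(y',t)|.$$
We call $\tau_r(K)$ the effective threshold.

For $K=[0,\tau]^n$ and $r\ge1$, the effective threshold is $\tau$. The identity below is the familiar modulus argument of robust statistics [11].

**Proposition 1.** $\mathsf{Rob}_r=\omega_{2r}/2$ and $\tau_r\le2\omega_r$.

*Proof.* Given $x$, the values $c(y,t)$ with $y\in K$ and $d_t(x,y)\le r$ span an interval of length at most $\omega_{2r}$. If $\omega_{2r}$ is finite, the midpoint has error at most $\omega_{2r}/2$.

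Conversely, suppose $d_t(y,y')\le2r$. Some prefix of length $\ell(t)$ is within distance $r$ of the prefixes of both streams. An estimator gives the same $t$th output whether this prefix is continued as $y$ or as $y'$. In one of the two cases its error is at least $|c(y,t)-c(y',t)|/2$.

The inequality follows from $y_t=c(y,t)-c(y,t-1)$ and $d_{t-1}\le d_t$. ∎

### D. The Binary Tree (BT) Algorithm

**Fact 2 ([3], [4]).** For $\Delta\ge0$ there is a random vector $Z\in\mathbb R^n$, independent of the data, with two properties.

(a) If $\sum_{t\le T}|u_t-u'_t|\le\Delta$, then $(c(u,t)+Z_t)_{t\le T}$ and $(c(u',t)+Z_t)_{t\le T}$ are $(\epsilon,0)$-close.

(b) With probability at least $1-\beta$, we have $\max_t|Z_t|=O(\Delta\log n\log(n/\beta)/\epsilon)$.

To see this, let $h=\lceil\log_2n\rceil+1$ and give each dyadic interval independent Laplace noise of scale $b=\Delta h/\epsilon$. Let $Z_t$ be the total noise on the at most $h$ dyadic intervals that make up $[1,t]$. Part (a) is the Laplace mechanism, applied after setting the entries beyond $T$ to zero. Part (b) follows from $\mathbb E\,e^{\pm Z_t/(2b)}\le(4/3)^h$ and a union bound.

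We also use the following case of a theorem of Harrison and Leeman.

**Fact 3 ([6, Theorem 1]).** There are constants $c_0,C_0>0$ such that the following holds when $\epsilon\le1$, $\epsilon q\ge C_0$ and $\delta\le1/q$. Every $(\epsilon,\delta)$-private mechanism for the prefix sums of a string in $\{0,1\}^q$, even an offline one, has expected maximum error at least $c_0\ln^2(\epsilon q)/\epsilon$ on some input.

### E. Goal

Fix a constant $\lambda\ge1$. By the *standard regime* we mean that $n$ is sufficiently large in terms of $\lambda$, and that
$$n^{-1/24}\le\epsilon\le\tfrac12,\qquad n^{-\lambda}\le\delta,\beta\le 1/n.$$
Implied constants may depend on $\lambda$. Put
$$k_-=\Big\lfloor\frac{\ln n}{8\epsilon}\Big\rfloor,\qquad k_+=2\Big\lceil\frac{64(\lambda+2)\ln n}{\epsilon}\Big\rceil+1 .$$

**Theorem 1.** *In the standard regime, for every schedule and every model $K$,*
$$\frac{\tau_{2k_-}(K)}4\le\mathsf{Rob}_{k_-}(K)\le\mathsf{Priv}(K)\le C\,\frac{\log^2n}{\epsilon}\,\tau_{2k_+}(K)\le4C\,\frac{\log^2n}{\epsilon}\,\mathsf{Rob}_{k_+}(K),$$
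*where $C$ depends only on $\lambda$. There is a model with $\mathsf{Priv}=\mathsf{Rob}_{k_-}=1/2$. There is also a model with $\mathsf{Rob}_{k_+}\le3/2$ and $\mathsf{Priv}=\Omega(\log^2n/\epsilon)$.*

The outer inequalities follow from Proposition 1. We prove the inner ones in Section V and give the two examples in Section VI.

## III. Motivation and Overview of the Proposed Mechanism

### A. Motivation

A reading that falls inside its truncation window is passed on unchanged. The value passed on then does not depend on where the window was. Hence a window may depend heavily on private data, provided that few readings fall outside it.

A model supplies exactly such windows. If $x$ is close to some $y\in K$, take the window at step $t$ to contain the $t$th reading of every nearby member of $K$. Then $x_t$ can fall outside only at the few positions where $x$ and $y$ differ. It remains to control the effect of those positions, and to stop when $x$ is far from the model.

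### B. Overview of the Mechanism

We isolate the properties of the windows that are needed. Let $k\ge1$ be an integer.

**Definition 5 (Window System).** A window system of width $\tau<\infty$ assigns a possibly empty closed interval $W_t^j(x)$ to each stream $x$, step $t$ and level $j\in\{0,\dots,2k+1\}$. The interval has length at most $\tau$, depends only on $x_1,\dots,x_{\ell(t)}$, and satisfies
$$W_t^j(x)\subseteq W_t^{j+1}(x')\qquad\text{whenever } d(x,x')\le1\text{ and } j\le 2k. \tag{1}$$

Taking $x'=x$ shows that the windows grow with the level.

Level $j$ *fits $x$ up to $t$* if $W_i^j(x)$ is nonempty for all $i\le t$, and $x_i\notin W_i^j(x)$ for at most $j$ indices $i\le t$. The *misfit* $\Phi_t(x)$ is the least level $j\le k$ that fits, or $k+1$ if there is none. We set $\Phi_0=0$.

The *truncated reading* is
$$\bar x_t=\frac1k\sum_{j=k+1}^{2k}\mathrm{proj}\big(x_t,W_t^j(x)\big), \tag{2}$$
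where $\mathrm{proj}$ returns the nearest point of an interval. If $W_t^{k+1}(x)$ is empty, we set $\bar x_t=0$.

For any $\epsilon>0$ and $\delta,\beta\in(0,1)$, we require
$$k\ge\frac{64}{\epsilon}\ln\frac{4n}{\min\{\delta,\beta\}}. \tag{3}$$

> **Mechanism 1: Secret Window Mechanism**
>
> 1. Draw $\rho\sim\mathrm{Lap}(4/\epsilon)$. Draw $Z$ from Fact 2 with $\Delta=2\tau$ and budget $\epsilon/2$.
> 2. For $t=1,\dots,n$, once reading $\ell(t)$ has arrived:
>    - Draw $\nu_t\sim\mathrm{Lap}(8/\epsilon)$.
>    - If $\Phi_t(x)+\nu_t\ge k/2+\rho$, output $\bot$ at this and all later steps.
>    - Otherwise, output $c(\bar x,t)+Z_t$.

The stopping rule is the online propose-test-release method of Jain, Smith and Wagaman [10].

## IV. Privately Truncating to a Secret Window

### A. Sensitivity of the Misfit

**Proposition 2.** If $d(x,x')\le1$, then $|\Phi_t(x)-\Phi_t(x')|\le1$. If $\Phi_t(x)\le k$, then level $k$ fits $x$ up to $t$.

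*Proof.* Suppose level $j<k$ fits $x$ up to $t$. By (1), the windows $W_i^{j+1}(x')$ with $i\le t$ are nonempty. Also $x'_i\in W_i^{j+1}(x')$ whenever $x'_i=x_i\in W_i^j(x)$. At most $j+1$ indices fail this condition, so level $j+1$ fits $x'$.

Thus $\Phi_t(x')\le\Phi_t(x)+1$ when $\Phi_t(x)<k$. The same inequality is trivial when $\Phi_t(x)\ge k$. Symmetry gives the first claim, and taking $x'=x$ repeatedly gives the second. ∎

### B. Sensitivity of the Truncated Stream

*A first attempt.* We could project onto a single level. A changed reading could then move each of $k$ truncated values by $\tau$, and the noise would have to grow by a factor of $k$.

*Solution.* A changed reading shifts the whole sequence of windows by at most one level. In the average (2), the resulting movements telescope. Averaging over nested levels to gain stability is an idea we take from Brown, Hopkins and Smith [12].

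**Proposition 3.** If $\Phi_T(x)\le k$ and $d(x,x')=1$, then $\sum_{t\le T}|\bar x_t-\bar x'_t|\le2\tau$.

*Proof.* Let $i$ be the changed position and fix $t\le T$. Since level $k$ fits, $W_t^k(x)$ is nonempty. By (1), for $k+1\le j\le2k$,
$$W_t^{j-1}(x)\subseteq W_t^j(x')\subseteq W_t^{j+1}(x). \tag{4}$$
In particular, both truncated readings are given by (2). There are three cases.

*Case 1: $t=i$.* Both averages lie in $W_t^{2k+1}(x)$, so they differ by at most $\tau$.

*Case 2: $t\ne i$ and $x_t\in W_t^k(x)$.* Every projection in both averages equals $x_t$, so the difference is zero.

*Case 3: $t\ne i$ and $x_t\notin W_t^k(x)$.* Say $x_t$ lies to the right of this window; the other side is symmetric. Let $\pi_j$ and $\pi'_j$ be the projections of $x_t$ onto $W_t^j(x)$ and $W_t^j(x')$. Every interval in (4) contains $W_t^k(x)$, so the projection onto it is the minimum of $x_t$ and its right endpoint. Hence $\pi_{j-1}\le\pi'_j\le\pi_{j+1}$, and
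$$\pi_k-\pi_{2k}\le\sum_{j=k+1}^{2k}(\pi'_j-\pi_j)\le\pi_{2k+1}-\pi_{k+1}.$$
All the $\pi_j$ lie in $W_t^{2k+1}(x)$. Therefore $|\bar x_t-\bar x'_t|\le\tau/k$.

Case 1 occurs at most once and Case 3 at most $k$ times, which gives the bound. ∎

### C. Privacy

Let $E$ be the event that $|\rho|<k/8$ and $|\nu_t|<k/8$ for all $t\in[n]$. By (3),
$$\Pr[E\text{ fails}]\le(n+1)e^{-\epsilon k/64}\le\tfrac12\min\{\delta,\beta\}. \tag{5}$$
On $E$, the test at step $t$ stops the mechanism if $\Phi_t(x)>k$. It does not stop it if $\Phi_t(x)\le k/4$.

**Proposition 4.** For every window system, Mechanism 1 is $(\epsilon,\delta)$-private.

*Proof.* Fix adjacent streams $x,x'$ and an output event $S$. Let $p_x(T)$ be the probability that exactly $T$ numerical outputs are produced on $x$. By Proposition 2 and Fact 1(b), $p_x(T)\le e^{\epsilon/2}p_{x'}(T)$.

The number of numerical outputs is independent of $Z$. Given that it equals $T$, the output is the vector $O_T(x)$ consisting of $(c(\bar x,t)+Z_t)_{t\le T}$ followed by refusals.

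Call $T$ *good* if $\Phi_T(x)\le k$. By (5), the values that are not good have total probability at most $\delta$ on input $x$. For good $T$, Proposition 3 and Fact 2(a) show that $O_T(x)$ and $O_T(x')$ are $(\epsilon/2,0)$-close. The probability of $S$ on $x$ is therefore at most
$$\delta+\sum_{T\text{ good}}p_x(T)\Pr[O_T(x)\in S]\le\delta+e^\epsilon\sum_Tp_{x'}(T)\Pr[O_T(x')\in S].$$
The last sum is the probability of $S$ on $x'$. ∎

## V. Utility Analysis

Equation (5) and Fact 2(b) give the following guarantee for any window system. If $\Phi_n(x)\le k/4$, then with probability at least $1-\beta$ the mechanism never stops, and
$$\max_t|\hat c(x,t)-c(\bar x,t)|=O\big(\tau\log n\log(n/\beta)/\epsilon\big). \tag{6}$$

### A. Error on an Arbitrary Model

**Proposition 5.** Let $k$ satisfy (3), and suppose $\tau=\tau_{4k+2}(K)$ is finite. There is an $(\epsilon,\delta)$-private mechanism with the following property. If $y\in K$ and $d(x,y)=r\le k/4$, then with probability at least $1-\beta$,
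$$\max_t|\hat c(x,t)-c(y,t)|\le r\tau+O\big(\tau\log n\log(n/\beta)/\epsilon\big).$$

*Proof.* Let $W_t^j(x)$ be the closed convex hull of
$$\{y'_t:\ y'\in K,\ d_t(x,y')\le j\}.$$
Any two streams appearing here are within $d_t$-distance $2j\le4k+2$, so the length is at most $\tau$. The triangle inequality gives (1). We run Mechanism 1 with these windows.

For $j\ge r$ we have $y_t\in W_t^j(x)$ at every step. Hence level $r$ fits $x$ up to $n$, and (6) applies. Where $x_t=y_t$, we have $\bar x_t=y_t$. At each of the other $r$ positions, both $\bar x_t$ and $y_t$ lie in $W_t^{2k}(x)$. Thus $|c(\bar x,t)-c(y,t)|\le r\tau$. ∎

In the standard regime, $k=(k_+-1)/2$ satisfies (3), even with $\beta/2$ in place of $\beta$. Since $4k+2=2k_+$, the case $r=0$ proves the upper bound in Theorem 1.

### B. Error of an Arbitrary Mechanism

The converse is the standard argument that privacy implies robustness [13], [14].

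**Proposition 6.** In the standard regime, suppose an $(\epsilon,\delta)$-private mechanism is $(\alpha,n^{-1/2})$-useful on $K$. Then $\mathsf{Rob}_{k_-}(K)\le\alpha$.

*Proof.* Otherwise, Proposition 1 gives $t$ and $y,y'\in K$ with $d_t(y,y')\le2k_-$ and $|c(y,t)-c(y',t)|>2\alpha$. Consider the event that the $t$th output is within $\alpha$ of $c(y,t)$. It has probability at least $1-n^{-1/2}$ on $y$, and at most $n^{-1/2}$ on $y'$.

Replace the readings of $y'$ after position $\ell(t)$ by those of $y$. This does not affect the $t$th output, and the new stream is within distance $2k_-$ of $y$. Fact 1(a) gives
$$1-n^{-1/2}\le e^{2k_-\epsilon}\big(n^{-1/2}+\delta/\epsilon\big)\le2n^{-1/4},$$
which is false for large $n$. ∎

This proves the lower bound in Theorem 1. It also shows that truncation followed by the BT algorithm is a universal design. Take any private mechanism, and let $K$ be the set of streams on which it has error at most $\alpha$ with probability at least $1-\beta$. Then $\tau_{2k_-}(K)\le4\alpha$. If $\epsilon$ is multiplied by a sufficiently large constant, (3) permits $4k+2\le2k_-$. Mechanism 1 then has error $O(\alpha\log^2n/\epsilon)$ on every stream in $K$.

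### C. Error on Random Streams

Let $\mathcal P$ be any family of probability laws on $\mathbb R^n$. Define $\mathsf{Priv}(\mathcal P)$ as in Definition 2, but take the probability over both the coins and a stream drawn from $P$, as in [1]. The guarantee must hold for every $P\in\mathcal P$. Put
$$\tau_r(\mathcal P,\gamma)=\inf\{\tau_r(K): K\text{ measurable},\ P(K)\ge1-\gamma\text{ for all }P\in\mathcal P\}.$$

**Corollary 1.** In the standard regime,
$$\tfrac14\,\tau_{2k_-}(\mathcal P,\sqrt\beta)\le\mathsf{Priv}(\mathcal P)\le O(\log^2n/\epsilon)\cdot\tau_{2k_+}(\mathcal P,\beta/2).$$

*Proof.* For the upper bound, apply Proposition 5 with failure probability $\beta/2$ to any admissible $K$.

For the lower bound, take a mechanism achieving error $\alpha$. Let $K$ be the set of streams on which it fails with probability at most $\sqrt\beta\le n^{-1/2}$. Markov's inequality gives $P(K)\ge1-\sqrt\beta$ for every $P\in\mathcal P$. Propositions 1 and 6 give $\tau_{2k_-}(K)\le4\alpha$. ∎

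## VI. Can Utility Be Improved Further?

The lower bound on $\mathsf{Priv}$ in Theorem 1 is attained by binary streams containing at most one $1$. Their robust error is $1/2$, and so is the error of the constant output $1/2$.

To match the upper bound, we need a model that determines every sum robustly, through information that a private mechanism cannot use.

### A. A Hard Model

Let $q=\lfloor n^{1/12}\rfloor$ and $G=q^{10}$. A stream consists of $q$ *headers*, then $G$ *blocks* of $q+1$ readings, and then zeros up to length $n$.

- Block $g$ consists of a vector $z_g\in\{0,\dots,q+1\}^q$, followed by one reading that makes the block sum to zero.
- Each header is a single reading in $[0,1/q]$. Through a fixed injection, it encodes a list of $G$ vectors in $\{0,\dots,q+1\}^q$.

The model $K^*$ consists of the streams of this form in which, for every $g$, the $g$th vector of every header is within $\ell_1$-distance $1$ of $z_g$.

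Suppose $y,y'\in K^*$ and $d_t(y,y')<q$. If $t>q$, the two streams share a header, so their corresponding block vectors are within $\ell_1$-distance $2$. Completed blocks contribute nothing to a sum, and the headers contribute between $0$ and $1$. For every schedule, therefore,
$$\tau_{q-1}(K^*)\le2,\qquad\omega_{q-1}(K^*)\le3. \tag{7}$$

We describe streams by giving each block a *state*. Let $\mathcal A=\{0,\dots,q\}^q$, and let $\mathbf e_p$ be the $p$th unit vector.

- In state $[a]$, the block vector is $a$, and every header lists $a$ for this block.
- In state $(a,p,j)\in\mathcal A\times[q]\times\{0,\dots,q\}$, the block vector is $a+\mathbf e_p$. The first $j$ headers list $a+\mathbf e_p$, and the others list $a$.

Every assignment of states gives a stream in $K^*$. Passing from $[a]$ to $(a,p,0)$ changes two readings, both inside the block. Also $(a,p,q)=[a+\mathbf e_p]$.

Fix a mechanism. For a state $\xi$, choose $g\in[G]$ uniformly and put block $g$ in state $\xi$. Give all other blocks independent uniform triples $(a,p,j)$. Let $Q(\xi)$ be the joint law of $g$ and the output $O$ of the mechanism.

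The next proposition says that rewriting all the headers for one typical block goes almost unnoticed. Its proof is a correlation argument in the style of fingerprinting [15]. We write $\mathrm{TV}$ for total variation distance.

**Proposition 7.** Suppose the mechanism is $(\epsilon,\delta)$-private, with $\epsilon\le1$ and $\delta\le1/n$. For each $p\in[q]$, with $a$ uniform in $\mathcal A$,
$$\mathbb E_a\,\mathrm{TV}\big(Q(a,p,0),\,Q([a+\mathbf e_p])\big)\le4/q^2 .$$

*Proof.* Fix $j\in[q]$, and let $D_a=\mathrm{TV}(Q(a,p,j),Q(a,p,j-1))$. Choose a function $f_a(g,O)\in\{-1,1\}$ whose mean under the first law exceeds its mean under the second by $2D_a$.

Now give *all* blocks independent uniform triples $(a_g,p_g,j_g)$. Set $u_g=1$ if $(p_g,j_g)=(p,j)$, set $u_g=-1$ if $(p_g,j_g)=(p,j-1)$, and set $u_g=0$ otherwise. Define
$$V=\sum_{g=1}^Gu_g\,f_{a_g}(g,O).$$
Each nonzero value of $u_g$ has probability $1/(q(q+1))$, so
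$$\mathbb EV=\frac{2G}{q(q+1)}\,\mathbb E_aD_a .$$

Let $O'$ be the output when header $j$ is replaced by $0$, and define $V'$ using $O'$ in place of $O$. Condition on everything about the states except the signs of the nonzero $u_g$. These signs are independent and uniform, and they affect only header $j$. They are therefore independent of $O'$. It follows that $\mathbb E(V')^2\le G$.

For each fixed assignment of states, the two inputs differ in at most one reading, and $\max\{V,0\}$ is a function of the output with values in $[0,G]$. Integrating the privacy inequality over its level sets, and then averaging over states, gives
$$\mathbb EV\le e^\epsilon\,\mathbb E\max\{V',0\}+\delta G\le e\sqrt G+\delta G.$$
Since $\sqrt G=q^5$ and $\delta\le q^{-5}$, we obtain $\mathbb E_aD_a\le4/q^3$. Summing over $j=1,\dots,q$ proves the claim. ∎

### B. The Factor $\log^2n/\epsilon$ Is Necessary

**Theorem 2.** *In the standard regime, for every schedule, $\mathsf{Rob}_r(K^*)\le3/2$ for all $r<q/2$, while $\mathsf{Priv}(K^*)=\Omega(\log^2n/\epsilon)$.*

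*Proof.* The first claim follows from (7) and Proposition 1.

For the second, take a private mechanism that is $(\alpha,\beta)$-useful on $K^*$. We construct an offline counter for $z\in\{0,1\}^q$. Draw $b$ uniformly from $\{0,\dots,q-1\}^q$, and then draw $(g,O)$ from $Q([b+z])$. To estimate $c(z,i)$, take the output at the $i$th position of block $g$, subtract $c(b,i)$, and truncate to $[0,q]$. If that output is $\bot$, use the estimate $0$.

The headers contribute at most $1$ to any sum. The expected maximum error of the counter is therefore at most $\alpha+1+\beta q\le\alpha+2$.

To check its privacy, let $z$ and $z+\mathbf e_p$ be adjacent binary strings. Let $P_0,P_1,P_2$ be the laws of $(b,g,O)$ when block $g$ has state
$$[b+z],\qquad(b+z,p,0),\qquad[b+z+\mathbf e_p],$$
respectively. By Fact 1(a), $P_0$ and $P_1$ are $(2\epsilon,3\delta)$-close.

The vector $b+z$ lies in $\mathcal A$. Its law has density at most $(1+1/q)^q\le e$ with respect to the uniform law on $\mathcal A$. Proposition 7 thus gives $\mathrm{TV}(P_1,P_2)\le4e/q^2$. Consequently $P_0$ and $P_2$ are $(2\epsilon,\delta')$-close, where
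$$\delta'=3\delta+4e^2/q^2\le1/q$$
for large $n$.

The counter is therefore $(2\epsilon,1/q)$-private. We have $2\epsilon\le1$ and $2\epsilon q\ge n^{1/24}$, so Fact 3 gives $\alpha+2=\Omega(\log^2n/\epsilon)$. ∎

Since $k_+=O(n^{1/24}\log n)$ is less than $q/2$ for large $n$, this completes the proof of Theorem 1.

### C. Can the Window Be Published?

After its time lag, the mechanism of [1] truncates each reading to an interval that is already public. The midpoint of such an interval is a private prediction of the reading. Call a mechanism a *predictor* if its $t$th output is computed from $x_1,\dots,x_{t-1}$ and its coins.

**Theorem 3.** *Let $n$ be sufficiently large, $\epsilon\le1$ and $\delta\le1/n$. Suppose an $(\epsilon,\delta)$-private predictor is within $\alpha$ of $y_t$ with probability at least $2/3$, for each $y\in K^*$ and each $t$. Then $\alpha\ge\lfloor n^{1/12}\rfloor/2$.*

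*Proof.* Let $F(\xi)$ be the law, under $Q(\xi)$, of the prediction for the first reading of block $g$. The states $[a]$ and $(a,1,0)$ give the same readings before that block, so $F([a])=F(a,1,0)$. By Proposition 7,
$$\mathbb E_a\,\mathrm{TV}\big(F([a]),F([a+\mathbf e_1])\big)\le4/q^2 .$$

Write $a=(a_1,a')$ and apply the triangle inequality along $a_1=0,\dots,q-1$. For some $a'$,
$$\mathrm{TV}\big(F([(0,a')]),F([(q,a')])\big)\le4(q+1)/q^2<1/3.$$
If $\alpha<q/2$, a prediction below $q/2$ has probability at least $2/3$ under the first law and at most $1/3$ under the second. This is a contradiction. ∎

By (7), Mechanism 1 handles the same model in the standard regime with secret windows of width $2$ and no lag.

### D. Can $\delta$ Be Zero?

Let $K$ be the set of constant streams, with a time lag $m>4k+2$. Then $\tau_{4k+2}(K)=0$, so Mechanism 1 is exact with probability at least $1-\beta$.

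No $(\epsilon,0)$-private mechanism has finite error $\alpha$ on this model. Indeed, take infinitely many constants spaced more than $2\alpha$ apart. Their success events are disjoint. By Fact 1(a), each has probability at least $e^{-\epsilon n}(1-\beta)$ on the zero stream, which is impossible.

## VII. Evaluation on Specific Models

All statements about private error in this section assume the standard regime.

### A. Trend and Seasonality

For $s\ge1$ and $\sigma>0$, let $K(s,\sigma)$ consist of the streams $u+\eta$ such that $|\eta_t|\le\sigma$ for all $t$, and $u$ satisfies a homogeneous linear recurrence of order at most $s$ whose characteristic roots have modulus $1$. The recurrence is unknown, and $u$ may be arbitrarily large. A polynomial of degree $d_0$ plus $d_1$ sinusoids, with any periods, has order at most $d_0+1+2d_1$.

We use a lemma of Halász (see [16]). For every integer $D\ge1$ there is a polynomial $H$ of degree at most $D$ with $H(0)=1$, $H(1)=0$, and $|H|\le e^{2/D}$ on the unit circle.

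**Proposition 8.** For $r\ge1$ and a time lag $m>128s^2r$, we have $\tau_r(K(s,\sigma))\le(16s+2)\sigma$.

*Proof.* Let $y=u+\eta$ and $y'=u'+\eta'$ satisfy $d_t(y,y')\le r$, and put $v=u-u'$. Then $|v_i|\le2\sigma$ at all but at most $r$ indices $i\le\ell(t)$. Multiply the two characteristic polynomials, adding roots at $1$ if necessary. This shows that $v$ satisfies a recurrence with roots $\zeta_1,\dots,\zeta_{2s}$ on the unit circle.

Let $M=\max_{i\le\ell(t)}|v_i|$, attained at $i_0$. At least $64s^2r$ indices of $[\ell(t)]$ lie on one side of $i_0$. We may assume it is the right side, since reversing time only inverts the roots.

Take $D=32sr$ and write
$$\prod_{j=1}^{2s}H(z/\zeta_j)=1+\sum_{i=1}^{64s^2r}h_iz^i .$$
This polynomial is a multiple of the characteristic polynomial of $v$, so $v_{i_0}=-\sum_ih_iv_{i_0+i}$. By Parseval's identity,
$$\sum_i|h_i|^2\le e^{8s/D}-1=e^{1/(4r)}-1\le\frac1{2r}.$$
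The Cauchy–Schwarz inequality now gives
$$M^2\le\frac1{2r}\big(64s^2r\cdot4\sigma^2+rM^2\big).$$
Thus $M\le16s\sigma$, and $|y_t-y'_t|\le M+2\sigma$. ∎

By Theorem 1, a time lag $m>256s^2k_+$ suffices for error $O(s\sigma\log^2n/\epsilon)$. For fixed $s$, both the error and the lag are optimal up to constant factors:

- The model contains $\{0,\sigma\}^n$. Truncating the outputs of an $(\alpha,\beta)$-useful mechanism to $[0,\sigma n]$, with $\bot$ read as $0$, gives expected maximum error at most $\alpha+\sigma$ on these inputs. Fact 3 then yields $\alpha=\Omega(\sigma\log^2n/\epsilon)$.
- The model contains all constant streams. If $m\le2k_-$, then $\tau_{2k_-}=\infty$, and no private mechanism has finite error.

### B. Gaussian Streams

Let $X$ have a known Gaussian law $P$ with nonsingular covariance. For $r\ge1$, define
$$\psi_r^2=\max\ \mathrm{Var}\big(X_t\,\big|\,X_i:\ i\in[\ell(t)]\setminus A\big),$$
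where the maximum is over $t\in A\subseteq[\ell(t)]$ with $|A|\le r$. This is the worst prediction variance with $r$ missing values.

**Proposition 9.** For $0<\gamma\le1/5$,
$$\psi_r\le\tau_r(\{P\},\gamma)\le2\psi_r\sqrt{2\ln(2n^r/\gamma)}.$$

*Proof.* There are at most $n^r$ pairs $(t,A)$. Let $K$ consist of the streams for which, for every pair, the $t$th reading is within $\psi_r\sqrt{2\ln(2n^r/\gamma)}$ of the corresponding affine conditional mean. The Gaussian tail bound gives $P(K)\ge1-\gamma$.

Suppose $y,y'\in K$ have $d_t(y,y')\le r$ and $y_t\ne y'_t$. Take $A$ to be their set of disagreements in $[\ell(t)]$. The two conditional means coincide, which proves the upper bound.

For the lower bound, take a maximizing pair $(t,A)$. Let $X'$ be a conditionally independent copy of $X$ given the readings in $[\ell(t)]\setminus A$. Then $d_t(X,X')\le r$ and $X_t-X'_t\sim N(0,2\psi_r^2)$. Hence $|X_t-X'_t|\ge\psi_r$ with probability more than $2/5$. If $P(K)\ge4/5$, this occurs with positive probability while both streams are in $K$. ∎

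Corollary 1 now gives
$$\psi_{2k_-}/4\le\mathsf{Priv}(\{P\})\le O\big(\psi_{2k_+}\log^3n/\epsilon^{3/2}\big).$$
For example, suppose the readings form a standard Gaussian random walk and there is no lag. Then $\psi_r=\sqrt r$ for $r\le n$. For constant $\epsilon$ the error is polylogarithmic, although the readings themselves reach order $\sqrt n$.

### C. Black-Box Forecasters

The windows in Proposition 5 may be hard to compute. The following alternative needs no explicit model. It splits the data as in sample-and-aggregate [17].

Let $k=(k_+-1)/2$, and partition the time steps into $N=4k+3$ fixed classes. At step $t$, each class produces a forecast of $x_t$, using any deterministic function of its own available readings. Sort the forecasts as $f_{(1)}\le\dots\le f_{(N)}$. For a public $\tau$, put
$$W_t^j(x)=\big[f_{(N-j)}-\tau/2,\ f_{(j+1)}+\tau/2\big],$$
which is empty if the endpoints are in the wrong order.

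**Proposition 10.** With these windows, Mechanism 1 is $(\epsilon,\delta)$-private for every choice of forecasters. Suppose that at each step all but at most $k/4$ forecasts are within $\tau/2$ of the reading. Then the error is $O(\tau\log^2n/\epsilon)$ with probability at least $1-\beta$.

*Proof.* For $j\le2k+1$ we have $j+1\le N-j$, so the length is at most $\tau$. Changing one reading changes at most one forecast at each step. Every order statistic thus moves by at most one rank, which gives (1). Proposition 4 gives privacy.

Under the accuracy assumption, $x_t\in W_t^{\lfloor k/4\rfloor}(x)$ for every $t$. Hence $\Phi_n(x)\le k/4$ and $\bar x=x$, and (6) applies. ∎

Apart from computing the forecasts, each step takes $O(k\log k+\log n)$ arithmetic operations.

### D. Unknown Scale

Let $K_1\subseteq\dots\subseteq K_R$ be $R\le n$ nested models, for instance $K(s,2^j\sigma)$ for $j\in[R]$. Run the mechanism of Proposition 5 for each, with parameters $(\epsilon/R,\delta/R,\beta/R)$ and a common $k=O(R\log n/\epsilon)$. Assume the thresholds $\tau_{4k+2}(K_j)$ are finite. At each step, report the first copy that has not stopped. Basic composition gives $(\epsilon,\delta)$-privacy.

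Suppose $y\in K_j$, and let $\tau=\tau_{4k+2}(K_j)$. With probability at least $1-\beta$, the event $E$ and the bound on $Z$ hold for every copy. Copy $j$ then never stops. A copy $i\le j$ that is still running has misfit at most $k$, so it has altered at most $k$ readings. Each altered value lies, together with the true reading, in the level-$2k$ window of $K_j$. These alterations contribute at most $k\tau$.

The total error is therefore $O(R\tau\log^2n/\epsilon)$, without knowledge of $j$.

## VIII. Related Work

Continual counting was introduced in [3], [4]. Its optimal worst-case error was determined by Bairaktari, Dahl and Larsen [5] and by Harrison and Leeman [6]. We use the latter bound as a black box. Theorem 2 shows that it persists even when the input contains side information that robustly determines every sum up to a constant.

Our starting point is the mechanism of Perrier, Asghar and Kaafar [1]. Wang et al. [7] improve its threshold selection, and Dong, Luo and Yi [8] adapt a truncation level over time for user-level privacy. These works adapt to the size of the contributions. Temporal structure has been exploited through filtering and sampling [18] and through optimization-based reconstruction [19]. Those methods do not characterize the attainable error.

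The connection between privacy and robustness goes back to Dwork and Lei [13], who introduced propose-test-release. Asi, Ullman and Zakynthinou [20] and Hopkins, Kamath, Majid and Narayanan [21] convert robust estimators into private ones on a static dataset. Their basic conversion needs robustness to a number of corruptions that grows with the dimension of the output, which here is $n$. It also needs the whole input in advance.

Restricted sensitivity [22] and the extension theorem of Borgs, Chayes, Smith and Zadik [23] likewise concern static data. In that setting, one can test the distance to $K$ and run the BT algorithm on a nearest member of $K$. The direct analysis loses an extra factor of order $k$. The method is also unavailable online, where the nearest member may change at every step.

The closest work in technique is that of Jain, Smith and Wagaman [10]. They combine a stable online projection with an online stopping test to remove a degree promise from private graph algorithms. We use their stopping method. Their projections are specific to bounded degree, whereas our truncation applies to every set of real-valued streams. Our misfit score and our averaging over levels are modelled on the stable outlier removal of Brown, Hopkins and Smith [12] for static mean and covariance estimation.

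Finally, Bassily, Thakkar and Thakurta [24] answer classification queries at almost no privacy cost when an ensemble agrees on the label. Real-valued forecasts generally do not agree exactly. In Proposition 10, the reading itself serves as the common answer.

## IX. Conclusion

We have shown that, in the standard regime, the value of prior knowledge for private running sums is measured by how well it predicts a reading despite $\Theta(\log n/\epsilon)$ corruptions. This holds for every model and every time lag. The remaining factor of $\log^2n/\epsilon$ cannot be reduced in general, and the window cannot in general be announced in advance.

The guarantee is event-level privacy, so it does not prevent a predictable reading from being inferred from other readings. Several questions remain. The headers of our hard model carry polynomially many bits, and we do not know the optimal factor for readings of logarithmic precision. We also do not know whether every efficient robust estimator yields an efficient private one, or what the corresponding characterization is for user-level privacy.
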